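\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{relemma}{Lemma}
\newtheorem*{retheorem}{Theorem}

\begin{document}

\title{Full-Batch Learning Needs Exponentially More Samples\\ than SGD on Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A full-batch algorithm sees its training data only through the empirical risk and its derivatives. On nonsmooth convex losses, such algorithms are known to need more iterations than stochastic gradient descent (SGD). Whether the whole class can need more \emph{samples}, or loses anything on smooth losses, has remained open. We answer both questions and find the exact dimension-free rates. For smooth Lipschitz losses and $N$ samples, the smallest population gradient norm that a full-batch algorithm can guarantee is $\Theta(1/\sqrt{\log N})$, whereas SGD guarantees $O(N^{-1/4})$. If the population risk is also convex, the smallest excess risk is $\Theta(1/\log^2N)$, whereas SGD guarantees $O(N^{-1/2})$. The full-batch sample complexities for accuracy $\epsilon$ are therefore $\exp(\Theta(\epsilon^{-2}))$ and $\exp(\Theta(\epsilon^{-1/2}))$. The lower bounds hold in dimension polynomial in $N$, for randomized algorithms that receive exact derivatives of every order and make exponentially many queries. They are matched by gradient descent and accelerated gradient descent, stopped after $\Theta(\log N)$ steps.
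\end{abstract}

\section{Introduction}
SGD reads a few training examples per step, while a full-batch method reads only the average over all of them. Full-batch methods include gradient descent (GD) with momentum, injected noise or weight decay, Newton-type methods, and the full-batch forms of Adam and sign descent. Whether anything is lost by averaging has long been debated. \citet{keskar} observed that large batches generalize worse. \citet{geiping} later matched the test accuracy of SGD by deterministic training with explicit regularization.

The theory is most complete when every loss is convex. For smooth convex losses, the stability argument of \citet{hardt} shows that GD generalizes as well as SGD. For nonsmooth convex losses, \citet{akl} proved that GD needs $\Omega(\epsilon^{-4})$ iterations to reach excess risk $\epsilon$, and \citet{ackl} extended this bound to all full-batch first-order methods. \citet{schliserman} and \citet{livni} reduced the dimension in which GD overfits. In this setting the price is only computational, because GD with enough small steps attains the optimal risk $O(N^{-1/2})$ \citep{bassily}.

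Less is known when the individual losses are nonconvex. \citet{charles} gave an example on which SGD is stable and GD is not. \citet{sekhari} gave Lipschitz losses with a convex population risk on which GD, for any step size and number of steps, has excess risk $\tilde\Omega(N^{-5/12})$. Both results concern GD in particular. Other results suggest that there may be no general gap. \citet{nikolakakis} showed that, for smooth losses, the full batch has essentially the best worst-case generalization gap in a large class of batch schedules. \citet{abbe} showed that full-batch GD with fine enough precision can simulate any sample-based learner, provided that the learner designs the model.

\begin{table}[t]
\centering
\caption{Dimension-free rates with $N$ samples and Lipschitz losses. The first two rows measure the population gradient norm, and the others measure the excess population risk. Our bounds and the first row also assume that every loss is smooth.}
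\label{tab:1}
\medskip
\begin{tabular}{c|c|c|c}
\hline
\textbf{Convexity} & \textbf{Algorithm} & \textbf{Reference} & \textbf{Rate}\\ \hline
none & SGD & \citet{ghadimi} & $O(N^{-1/4})$\\
none & best full-batch & Theorems~\ref{th:1} and~\ref{th:3} & $\Theta(1/\sqrt{\log N})$\\ \hline
population risk & SGD & \citet{nemirovski} & $O(N^{-1/2})$\\
population risk & GD & \citet{sekhari} & $\tilde\Omega(N^{-5/12})$\\
population risk & best full-batch & Theorems~\ref{th:2} and~\ref{th:3} & $\Theta(1/\log^2N)$\\ \hline
every loss & GD & \citet{bassily} & $O(N^{-1/2})$\\ \hline
\end{tabular}
\end{table}

To our knowledge, the following question has remained open: \emph{given enough iterations, can some full-batch algorithm learn from about as few samples as SGD?} We show that the answer is no, even for smooth losses, and that the gap is exponential (see Table~\ref{tab:1}).

\subsection*{Contributions}
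\begin{itemize}
\item[1)] We prove that every full-batch algorithm has population gradient norm $\Omega(1/\sqrt{\log N})$ on some problem with smooth Lipschitz losses. The required dimension is polynomial in $N$ and only logarithmic in the number of queries.
\item[2)] We prove that every full-batch algorithm has excess risk $\Omega(1/\log^2N)$ on some such problem whose population risk is convex.
\item[3)] We match both bounds by early stopping. In the worst case, unlimited access to the empirical risk of $N$ samples is thus worth only $\Theta(\log N)$ exact gradients of the population risk.
\item[4)] We deduce that no full-batch algorithm can guarantee that its empirical gradient norm and its stability parameter are both $o(1/\sqrt{\log N})$.
\end{itemize}

\section*{Notations}
We write $[M]=\{1,\dots,M\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\partial_k$ is the $k$-th partial derivative. Logarithms are natural unless a base is shown. The letters $c$ and $C$ stand for positive absolute constants, and $C$ may change from line to line.

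\section{Preliminaries}
\subsection{Problem}
Let $f(w;z)$ be a loss with parameter $w\in\R^d$, and let $S=(z_1,\dots,z_N)$ be drawn i.i.d.\ from a distribution $\mathcal D$. The population risk and the empirical risk are
\[
F(w)=\E_{z\sim\mathcal D}f(w;z),\qquad F_S(w)=\frac1N\sum_{i=1}^Nf(w;z_i).
\]
An algorithm returns a point $A(S)$. We measure its quality by $\|\nabla F(A(S))\|$ in general, and by $F(A(S))-\min F$ when $F$ is convex.

\subsection{Definition of Full-Batch Algorithms}
We use the oracle model of \citet{ackl}, and additionally allow higher derivatives.

\begin{definition}
A \textbf{full-batch algorithm with $T$ queries} is a measurable, possibly randomized procedure that adaptively chooses points $w_1,\dots,w_T\in\R^d$ and then outputs a point of $\R^d$. At each $w_j$ it receives the exact value of $F_S$ and of every derivative of $F_S$ that exists there. It has no other access to $f$, $\mathcal D$ or $S$.
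\end{definition}

The algorithm may know $N$, $d$ and all regularity constants. Its queries may have any norm and need not lie in the span of earlier gradients. Its computation is unrestricted.

\subsection{Definition of Stability in Gradients}
\begin{definition}
An algorithm $A$ is \textbf{$\beta$-stable in gradients} if, whenever $S$ and $S'$ differ in one example,
\[
\sup_z\E_A\|\nabla f(A(S);z)-\nabla f(A(S');z)\|^2\le\beta^2 .
\]
\end{definition}

\begin{lemma}[{\citealp[Theorem 6]{lei}}]\label{lem:lei}
If every loss is differentiable and $G$-Lipschitz, and $A$ is $\beta$-stable in gradients, then $\E\|\nabla F(A(S))-\nabla F_S(A(S))\|\le4\beta+G/\sqrt N$.
\end{lemma}

This lemma is used only in Corollary~\ref{cor:1}.

\section{Decoy Chain Losses}\label{sec:construction}
This section builds the hard losses. The population risk is essentially a chain function, whose directions $e_1,e_2,\dots$ must be discovered in order. At the origin, the empirical gradient reveals a vector $u_1$, which is $e_1$ plus sampling error. This error is small, but it identifies the training set. We modify the losses so that later empirical gradients reveal decoys $u_2,u_3,\dots$ in place of $e_2,e_3,\dots$. The separation between the decoys of different training sets doubles at each link. Smoothness allows a change of gradient proportional to the separation already present, so the doubling costs only a constant factor in smoothness. After $\log_2N$ links the separation is constant, and the losses can cut the chain.

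Several ingredients come from earlier work. Confining a full-batch algorithm to a sample-dependent subspace is the strategy of \citet{ackl}. Attaching an exponentially large packing to the examples goes back to \citet{feldman}, and \citet{schliserman} encode the training set in the iterate. Hiding by a random embedding follows \citet{woodworth} and \citet{carmon}. The new ingredient is the sequence of decoys, which is created by smooth modifications of mean zero.

\subsection{Chains}
Fix $N\ge2$, and put $K=\lceil\log_2N\rceil$ and $M=64N^2$. The distribution $\mathcal D$ is uniform on $[M]$.

\begin{definition}
A $C^\infty$ function $h:\R^{2K}\to\R$ is an \textbf{$\ell$-chain} if
\begin{itemize}
\item[(C1)] $h(t)=-t_1$ whenever $\|t\|_\infty\le1/2$;
\item[(C2)] $|\partial_kh|\le\ell$ for all $k$, and $\|\nabla^2h\|\le\ell$;
\item[(C3)] $\partial_kh(t)$ depends only on $t_{k-1},t_k,t_{k+1}$.
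\end{itemize}
\end{definition}

We use two chains. Fix nondecreasing $C^\infty$ functions $\Psi:\R\to[0,1]$ and $\Phi:\R\to[0,4]$. Let $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi(x)=2+x$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. The first chain is the function of \citet{carmon}, with these scalar components:
\begin{equation}\label{eq:hnc}
h_{\rm nc}(t)=2-\Phi(t_1)+\sum_{k=2}^{2K}\big[\Psi(-t_{k-1})\Phi(-t_k)-\Psi(t_{k-1})\Phi(t_k)\big].
\end{equation}
Next fix an even convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $[-1,1]$ and $\varphi'=2$ on $[2,\infty)$. The second chain is a version of the function of \citet{nesterov}, with a flat region as in \citet{woodworth}:
\begin{equation}\label{eq:hcv}
h_{\rm cv}(t)=-t_1+\sum_{k=1}^{2K}\varphi(t_k-t_{k+1}),\qquad t_{2K+1}:=0 .
\end{equation}
Both satisfy (C1) and (C3). Their partial derivatives are bounded, and their Hessians are tridiagonal with bounded entries. Hence both are $\ell$-chains for an absolute constant $\ell$, which we now fix. Below, $h$ is any $\ell$-chain.

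\subsection{Decoy Subspaces}
Let $\I$ be the family of $N$-element subsets of $[M]$. Choose unit vectors $v_I\in\R^M$, $I\in\I$, at pairwise distance at least $1$. They can be picked greedily from $\{\pm M^{-1/2}\}^M$. Indeed, by Hoeffding's inequality each choice excludes at most an $e^{-M/8}$ fraction of this cube, and $|\I|\le M^N\le e^{M/8}$.

Let $E=(\R\times\R^M)^{2K}$, which has dimension $m=2K(M+1)$. Let $e_k$ be the vector $(1,0)$ in the $k$-th block, and let $\iota_k(v)$ be the vector $(0,v)$ in that block. For $z\in[M]$, let $b_z$ be the image under $\iota_1$ of the $z$-th standard basis vector. Define $A_z:E\to\R^{2K}$ by
\[
A_zy=\big(\langle y,e_1+b_z\rangle,\langle y,e_2\rangle,\dots,\langle y,e_{2K}\rangle\big).
\]
Put $\delta_k=2^{k-K-1}$ for $1\le k\le K+1$. Thus $\frac1{2N}<\delta_1\le\frac1N$ and $\delta_{K+1}=1$. The decoys of $I\in\I$ are
\[
u_1^I=e_1+\frac1N\sum_{z\in I}b_z,\qquad u_k^I=e_k+\delta_k\iota_k(v_I)\quad(2\le k\le K).
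\]
They are orthogonal, and $1\le\|u_k^I\|^2\le3/2$. Let $V_I$ be their span, and define
\[
r_I(y)=\operatorname{dist}(y,V_I),\qquad
\rho_I(y)=\Big(\sum_{k=1}^K\delta_k^2\langle y,u_k^I\rangle^2\Big)^{1/2},\qquad
\mathcal C_I=\{y:r_I(y)<\rho_I(y)/6\}.
\]
The quantity $\rho_I$ measures how well a point of $V_I$ is separated from the other decoy subspaces. It is unchanged by orthogonal projection onto $V_I$.

\subsection{Losses}
We want the algorithm to see the truncated chain $H_I$ below. Its difference from the unmodified empirical risk is $\Gamma_I$:
\[
H_I(y)=h\big(\langle y,u_1^I\rangle,\dots,\langle y,u_K^I\rangle,0,\dots,0\big),\qquad
\Gamma_I(y)=H_I(y)-\frac1N\sum_{z\in I}h(A_zy).
\]
Fix a $C^\infty$ function $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/100]$ and $0$ on $[1/49,\infty)$. Set $Q_I=\zeta(r_I^2/\rho_I^2)\,\Gamma_I$ on $\mathcal C_I$, and $Q_I=0$ elsewhere. For $z\in[M]$, define
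\begin{equation}\label{eq:g}
g_z(y)=h(A_zy)+\sum_{I\in\I}\frac{\mathbf 1\{z\in I\}-N/M}{1-N/M}\,Q_I(y).
\end{equation}
Lemma~\ref{lem:reg} will show that $\|\nabla g_z\|\le G_1:=C_1\sqrt K$ for an absolute constant $C_1\ge1$.

Finally we embed $E$ in $\R^d$. Put $R=256G_1K^2$ and $\Lambda=2G_1R$. For $w\in\R^d$ and $q:\R^d\to\R$, let
\[
s(w)=\sqrt{1+\|w\|^2/R^2},\qquad \pi(w)=\frac{w}{s(w)},\qquad W[q](w)=s(w)\big(q(\pi(w))+\Lambda\big).
\]
The map $\pi$, also used by \citet{carmon}, sends every query into the ball of radius $R$. The factor $s(w)$ preserves convexity. Given a linear isometry $U:E\to\R^d$, our loss is
\begin{equation}\label{eq:f}
f_U(\cdot\,;z)=W[g_z\circ U^\top].
\end{equation}
Since $W$ is affine in $q$, it commutes with averaging over $z$.

\section{Generalization Analysis}
We now prove the lower bounds, under the following conditions.

\begin{assumption}[\textbf{Smooth Lipschitz Losses}]\label{ass:1}
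For every $z$, the function $f(\cdot\,;z)$ is $G$-Lipschitz and its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Bounded Initial Gap}]\label{ass:2}
$F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[\textbf{Convex Population Risk}]\label{ass:3}
$F$ is convex and has a minimizer of norm at most $D$.
\end{assumption}

Assumption~\ref{ass:1} is the usual setting of stability analysis \citep{hardt,lei}. Under Assumptions~\ref{ass:1} and~\ref{ass:2}, a random iterate of one-pass SGD satisfies $\E\|\nabla F\|^2\le G\sqrt{2L\Delta/N}$ by the standard descent argument \citep{ghadimi}. Under Assumptions~\ref{ass:1} and~\ref{ass:3}, its averaged iterate has expected excess risk at most $GD/\sqrt N$ \citep{nemirovski}. Both guarantees hold in every dimension.

\subsection{Properties of the Losses}
The four lemmas below are proved in Appendix~\ref{app:a}. Put $\tau=\delta_1/100$.

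\begin{lemma}\label{lem:reg}
The cones $\mathcal C_I$ are pairwise disjoint. There is an absolute constant $C_1\ge1$ such that every $g_z$ is $C^\infty$ with $g_z(0)=0$, $\|\nabla g_z\|\le G_1=C_1\sqrt K$ and $\|\nabla^2g_z\|\le C_1$.
\end{lemma}

\begin{lemma}\label{lem:avg}
The population average $\bar g=\frac1M\sum_zg_z$ equals $\frac1M\sum_zh\circ A_z$. For $I\in\I$, the empirical average $\frac1N\sum_{z\in I}g_z$ equals $H_I$ on the open set $\{r_I<\tau\}$.
\end{lemma}

\begin{lemma}\label{lem:wrap}
Let $q$ be $C^2$ with $q(0)=0$, $\|\nabla q\|\le G_1$ and $\|\nabla^2q\|\le C_1$. Then $W[q]\ge q\circ\pi+\Lambda$, and
\begin{equation}\label{eq:gradW}
\nabla W[q](w)=\nabla q(\pi(w))+\omega(\pi(w))\frac{\pi(w)}{R^2}
\end{equation}
for a function $\omega$ with values in $[0,4G_1R]$. Moreover, $W[q]$ is $5G_1$-Lipschitz, its gradient is $3C_1$-Lipschitz, and it is convex if $q$ is convex.
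\end{lemma}

\begin{lemma}\label{lem:hide}
There is an absolute constant $C_2$ with the following property. Suppose that $T\ge1$ and
\begin{equation}\label{eq:d}
d\ge C_2N^2(N^2+\log T)\log^6N .
\end{equation}
For every full-batch algorithm $A$ with $T$ queries, there is an isometry $U$ such that the following holds on $f_U$ with probability at least $9/10$: the examples form a set $I\in\I$, and $r_I(U^\top\pi(A(S)))<\tau$.
\end{lemma}

\subsection{Lower Bound for Nonconvex Population Risks}
\begin{theorem}\label{th:1}
Let $N\ge2$, $T\ge1$, $L,\Delta>0$ and $G\ge\sqrt{L\Delta}$, and let $d$ satisfy \eqref{eq:d}. For every full-batch algorithm $A$ with $T$ queries, there is a problem on $\R^d$ satisfying Assumptions~\ref{ass:1} and~\ref{ass:2} on which, with probability at least $9/10$,
\[
\|\nabla F(A(S))\|\ge c\sqrt{\frac{L\Delta}{\log N}} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
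Take $h=h_{\rm nc}$. By Lemma~\ref{lem:hide}, the output has almost no component along $e_{K+1}$, which is orthogonal to every decoy. By Lemma~\ref{lem:avg}, the population chain has not been cut. One of its links is therefore unfinished, and the population gradient has norm at least $1/4$. The losses are $O(1)$-smooth and the initial gap is $O(K)$, so rescaling gives the claim. Appendix~\ref{app:b} contains the full proof.
\end{proof}

\begin{corollary}\label{cor:1}
If $A$ is $\beta$-stable in gradients on the problem of Theorem~\ref{th:1}, then
\[
\E\|\nabla F_S(A(S))\|+4\beta\ge\frac{9c}{10}\sqrt{\frac{L\Delta}{\log N}}-\frac G{\sqrt N}.
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:1}, Lemma~\ref{lem:lei} and the triangle inequality.
\end{proof}

\begin{remark}
For nonconvex losses, the standard stability bound for GD grows exponentially with the sum of the step sizes. It is informative only until that sum reaches order $(\log N)/L$. Corollary~\ref{cor:1} shows that no choice of step sizes, preconditioner or injected noise improves the resulting order of the gradient norm in high dimension.
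\end{remark}

\subsection{Lower Bound for Convex Population Risks}
\begin{theorem}\label{th:2}
Let $N\ge2$, $T\ge1$, $L,D>0$ and $G\ge LD$, and let $d$ satisfy \eqref{eq:d}. For every full-batch algorithm $A$ with $T$ queries, there is a problem on $\R^d$ satisfying Assumptions~\ref{ass:1} and~\ref{ass:3} on which, with probability at least $9/10$,
\[
F(A(S))-\min F\ge c\,\frac{LD^2}{\log^2N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Take $h=h_{\rm cv}$. The modifications in \eqref{eq:g} have mean zero, so the population risk is convex. The output misses the last $K$ links, which costs $\Omega(K)$ in risk, while a minimizer has squared norm $O(K^3)$. Appendix~\ref{app:b} contains the full proof.
\end{proof}

\begin{remark}
Condition \eqref{eq:d} allows $T=e^{N^2}$ queries in dimension $O(N^4\log^6N)$. The individual losses in Theorem~\ref{th:2} are nonconvex. This is unavoidable, by the last row of Table~\ref{tab:1}. If $G$ is smaller than the theorems require, they can be applied with a smaller $L$, so the dependence on $N$ is the same for all fixed positive parameters.
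\end{remark}

\section{Convergence Analysis}
We next show that both lower bounds are attained. Algorithm~\ref{alg:1} stops before its path has moved far from the path that it would follow on the population risk.

\begin{algorithm}[h]
\caption{Early-Stopped Full-Batch Descent}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$ and momentum coefficients $\mu_t\in[0,1]$;
\STATE \textbf{Initialize:} $w_0=x_1=0$ and $T=\lceil\frac14\log_6N\rceil$;
\FOR{$t=1,\dots,T$}
\STATE $w_t=x_t-\nabla F_S(x_t)/L$;
\STATE $x_{t+1}=w_t+\mu_t(w_t-w_{t-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:3}
Let $N\ge2$, let $d$ be arbitrary, and suppose that Assumption~\ref{ass:1} holds.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:2}, take $\mu_t=0$ and draw $j$ uniformly from $\{0,\dots,T-1\}$. Then
\[
\E\|\nabla F(w_j)\|\le\sqrt{\frac{2L\Delta}T}+\frac{2G}{N^{1/4}} .
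\]
\item[(b)] Under Assumption~\ref{ass:3}, take $\mu_t=(\lambda_t-1)/\lambda_{t+1}$, where $\lambda_1=1$ and $\lambda_{t+1}=(1+\sqrt{1+4\lambda_t^2})/2$. Then
\[
\E F(w_T)-\min F\le\frac{2LD^2}{(T+1)^2}+\frac{2G^2}{LN^{1/4}} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:c}.

\begin{remark}
For fixed parameters and large $N$, the first term dominates in each bound. In the parameter ranges of Theorems~\ref{th:1} and~\ref{th:2}, the dimension-free full-batch sample complexities as $\epsilon\to0$ are therefore
\[
\exp\big(\Theta(L\Delta/\epsilon^2)\big)\qquad\text{and}\qquad\exp\big(\Theta(\sqrt{LD^2/\epsilon})\big).
\]
For the same two tasks, SGD needs $O(G^2L\Delta/\epsilon^4)$ and $O(G^2D^2/\epsilon^2)$ samples.
\end{remark}

\section{Conclusions}
We determined the dimension-free rates of full-batch learning with smooth Lipschitz losses. They are $\Theta(1/\sqrt{\log N})$ for stationarity and $\Theta(1/\log^2N)$ for a convex population risk. Access to individual examples can thus reduce the sample complexity exponentially, and extra iterations cannot replace it. These are worst-case results, and the hard loss depends on $N$. We have not optimized the dimension in \eqref{eq:d}. Our lower bounds do not cover algorithms that query several parts of the training set separately, and the rates for a small number of fixed batches remain open.

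\appendix

\section{Analysis of the Decoy Chain Losses}\label{app:a}

\begin{relemma}[Restatement of Lemma~\ref{lem:reg}]
The cones $\mathcal C_I$ are pairwise disjoint. Every $g_z$ is $C^\infty$ with $g_z(0)=0$, $\|\nabla g_z\|\le C_1\sqrt K$ and $\|\nabla^2g_z\|\le C_1$.
\end{relemma}

\begin{proof}
\textbf{Step 1: the cones are disjoint.}
Let $I\ne J$ and $k\le K$. The vectors $u_k^I$ and $u_k^J$ have equal norms and form an angle $\theta\le\pi/2$. Their distance is at least $\delta_k$; for $k=1$ it is at least $\sqrt2/N$. Hence
\[
\operatorname{dist}(u_k^I,\R u_k^J)=\|u_k^I-u_k^J\|\cos(\theta/2)\ge\delta_k/\sqrt2 .
\]
The projection of $y$ onto $V_I$ is $\bar y=\sum_k\langle y,u_k^I\rangle u_k^I/\|u_k^I\|^2$. The blocks are orthogonal and $\|u_k^I\|^4\le9/4$, so $r_J(\bar y)^2\ge\frac29\rho_I(y)^2$. It follows that
\[
r_J(y)\ge r_J(\bar y)-r_I(y)\ge\rho_I(y)/3-r_I(y).
\]
Thus $y\in\mathcal C_I$ implies $r_J(y)>r_I(y)$. Exchanging $I$ and $J$ shows that $\mathcal C_I\cap\mathcal C_J=\emptyset$.

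\textbf{Step 2: the correction vanishes near the origin.}
If $\|y\|\le1/4$, every argument of $h$ in $\Gamma_I(y)$ has entries of size at most $\sqrt2/4<1/2$. By (C1),
\begin{equation}\label{eq:origin}
\Gamma_I(y)=-\langle y,u_1^I\rangle+\frac1N\sum_{z\in I}\langle y,e_1+b_z\rangle=0\qquad(\|y\|\le1/4).
\end{equation}

\textbf{Step 3: the correction is small on $V_I$.}
Fix $y\in V_I$, and abbreviate $u_k=u_k^I$ and $\rho=\rho_I(y)$. Put $t_k=\langle y,u_k\rangle$ for $k\le K$, and $t_k=0$ for $k>K$. For $z\in I$ we have $\langle u_1,e_1+b_z\rangle=1+1/N=\|u_1\|^2$. Consequently $A_zy$ is the same vector $a$ for all $z\in I$, namely
\[
a_1=t_1,\qquad a_k=\frac{t_k}{1+\delta_k^2}\quad(2\le k\le K),\qquad a_k=0\quad(k>K).
\]
In particular, $|t_k-a_k|\le\delta_k^2|t_k|$ for $k\le K$, and $\|t-a\|\le\rho$.

Let $t'$ lie on the segment from $a$ to $t$, so that $|t_k'|\le|t_k|$ for every $k$. For $k\ge2$, (C1) gives $\partial_kh(0)=0$. Then (C2) and (C3) give
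\[
|\partial_kh(t')|\le\ell\big(|t_{k-1}|+|t_k|+|t_{k+1}|\big).
\]
Consecutive weights $\delta_k$ differ by a factor of $2$. Therefore
\begin{equation}\label{eq:weighted}
\Big(\sum_{k=2}^{K+1}\delta_k^2\,|\partial_kh(t')|^2\Big)^{1/2}\le\ell\Big(2+1+\frac12\Big)\rho\le4\ell\rho,
\qquad \partial_kh(t')=0\quad(k>K+1).
\end{equation}
We have $\Gamma_I(y)=h(t)-h(a)$, so (C2) gives $|\Gamma_I(y)|\le\ell\sqrt{2K}\rho$. The mean value theorem and the Cauchy--Schwarz inequality also give, for some $t'$ on the segment,
\[
|\Gamma_I(y)|\le\sum_{k=2}^K\delta_k|\partial_kh(t')|\cdot\delta_k|t_k|\le4\ell\rho^2 .
\]
The gradient of $\Gamma_I$ in the whole space $E$, evaluated at $y$, is
\begin{align*}
\nabla\Gamma_I(y)={}&\big(\partial_1h(t)-\partial_1h(a)\big)u_1+\sum_{k=2}^K\big(\partial_kh(t)-\partial_kh(a)\big)e_k\\
&+\sum_{k=2}^K\delta_k\,\partial_kh(t)\,\iota_k(v_I)-\partial_{K+1}h(a)\,e_{K+1}.
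\end{align*}
The first line has norm at most $2\ell\|t-a\|\le2\ell\rho$. By \eqref{eq:weighted} and $\delta_{K+1}=1$, each of the two terms on the second line has norm at most $4\ell\rho$. Hence $\|\nabla\Gamma_I(y)\|\le10\ell\rho$.

\textbf{Step 4: the cutoff.}
The linear maps inside $h$ have norm at most $\sqrt2$. By (C2), $\|\nabla\Gamma_I\|\le C\sqrt K$ and $\|\nabla^2\Gamma_I\|\le C$ everywhere. A point $y\in\mathcal C_I$ is within distance $\rho=\rho_I(y)$ of its projection $\bar y$, and $\rho_I(\bar y)=\rho$. Step 3 and Taylor's theorem at $\bar y$ give
\[
|\Gamma_I(y)|\le C\min\{\rho^2,\sqrt K\rho\},\qquad\|\nabla\Gamma_I(y)\|\le C\min\{\rho,\sqrt K\}\qquad(y\in\mathcal C_I).
\]
The functions $r_I^2$ and $\rho_I^2$ are quadratic forms whose Hessians have norm at most $2$. On $\mathcal C_I$ their gradients have norm at most $2\rho$. So $\chi=\zeta(r_I^2/\rho_I^2)$ satisfies $\|\nabla\chi\|\le C/\rho$ and $\|\nabla^2\chi\|\le C/\rho^2$ there. By the product rule, on $\mathcal C_I$,
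\begin{align*}
\|\nabla Q_I\|&\le\|\nabla\Gamma_I\|+|\Gamma_I|\,\|\nabla\chi\|\le C\sqrt K,\\
\|\nabla^2Q_I\|&\le\|\nabla^2\Gamma_I\|+2\|\nabla\Gamma_I\|\,\|\nabla\chi\|+|\Gamma_I|\,\|\nabla^2\chi\|\le C .
\end{align*}
The function $Q_I$ vanishes outside the closed set $\{r_I\le\rho_I/7\}$, which is contained in $\mathcal C_I\cup\{0\}$. It also vanishes near $0$, by \eqref{eq:origin}. Hence it vanishes in a neighborhood of every point outside the open cone $\mathcal C_I$, and it is $C^\infty$ on $E$.

The coefficients in \eqref{eq:g} have absolute value at most $1$. By Step 1, at most one $Q_I$ contributes to the derivatives at any point. Together with (C1) and (C2) for the term $h\circ A_z$, this proves the lemma.
\end{proof}

\begin{relemma}[Restatement of Lemma~\ref{lem:avg}]
We have $\bar g=\frac1M\sum_zh\circ A_z$, and $\frac1N\sum_{z\in I}g_z=H_I$ on $\{r_I<\tau\}$.
\end{relemma}

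\begin{proof}
For each $I$, the coefficient of $Q_I$ in \eqref{eq:g} averages to zero over $z\in[M]$. This gives the first claim. For the second, let $r_I(y)<\tau$.

Suppose that $\rho_I(y)\ge10\tau$. Then $y\in\mathcal C_I$ and $Q_I(y)=\Gamma_I(y)$, while $Q_J(y)=0$ for $J\ne I$. The coefficient of $Q_I$ equals $1$ for every $z\in I$. Hence
\[
\frac1N\sum_{z\in I}g_z(y)=\frac1N\sum_{z\in I}h(A_zy)+\Gamma_I(y)=H_I(y).
\]
Suppose instead that $\rho_I(y)<10\tau$. The projection of $y$ onto $V_I$ has norm at most $\rho_I(y)/\delta_1<1/10$, so $\|y\|<1/10+\tau<1/4$. By \eqref{eq:origin}, $\Gamma_J(y)=Q_J(y)=0$ for every $J$, and the same identity holds.
\end{proof}

\begin{relemma}[Restatement of Lemma~\ref{lem:wrap}]
If $q(0)=0$, $\|\nabla q\|\le G_1$ and $\|\nabla^2q\|\le C_1$, then $W[q]\ge q\circ\pi+\Lambda$, and \eqref{eq:gradW} holds with $0\le\omega\le4G_1R$. The function $W[q]$ is $5G_1$-Lipschitz, has a $3C_1$-Lipschitz gradient, and is convex if $q$ is convex.
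\end{relemma}

\begin{proof}
For $\|v\|\le R$, put $\omega(v)=q(v)-\langle\nabla q(v),v\rangle+\Lambda$. The first two terms each have absolute value at most $G_1R=\Lambda/2$. Hence $0\le\omega(v)\le4G_1R$ and $q(v)+\Lambda>0$. Since $s\ge1$, we get $W[q]\ge q\circ\pi+\Lambda$.

We have $\nabla s=\pi/R^2$, and the Jacobian of $\pi$ is $(\mathrm{Id}-\pi\pi^\top/R^2)/s$. This gives \eqref{eq:gradW}, and hence $\|\nabla W[q]\|\le5G_1$. It also shows that $\pi$ is $1$-Lipschitz. On the ball of radius $R$, the map $v\mapsto\nabla q(v)+\omega(v)v/R^2$ has Jacobian
\[
\nabla^2q(v)-\frac{vv^\top\nabla^2q(v)}{R^2}+\frac{\omega(v)}{R^2}\,\mathrm{Id},
\]
whose norm is at most $2C_1+4G_1/R\le3C_1$. So $\nabla W[q]$ is $3C_1$-Lipschitz.

Now let $q$ be convex. The perspective $P(w,\sigma)=\sigma(q(w/\sigma)+\Lambda)$ is jointly convex for $\sigma>0$. For $\sigma\ge s(w)$ we have $\partial_\sigma P=\omega(w/\sigma)\ge0$. Let $w=\alpha w'+(1-\alpha)w''$ with $\alpha\in[0,1]$. Since $s$ is convex,
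\[
W[q](w)\le P\big(w,\alpha s(w')+(1-\alpha)s(w'')\big)\le\alpha W[q](w')+(1-\alpha)W[q](w''). \qedhere
\]
\end{proof}

\begin{relemma}[Restatement of Lemma~\ref{lem:hide}]
Under \eqref{eq:d}, for every full-batch algorithm $A$ with $T$ queries there is a $U$ such that, with probability at least $9/10$, the examples form a set $I\in\I$ and $r_I(U^\top\pi(A(S)))<\tau$.
\end{relemma}

\begin{proof}
We have $(R/\tau)^2\le CN^2K^5$ and $m\le CKN^2$. For $C_2$ large enough, \eqref{eq:d} therefore implies
\begin{equation}\label{eq:d2}
d-K\ge4(R/\tau)^2\big(m+\log(16(T+1))\big).
\end{equation}
Draw $U$ uniformly among linear isometries, independently of $S$ and of the coins of $A$. The examples are distinct except with probability at most $N^2/(2M)=1/128$. Condition on a sample of distinct examples, and let $I$ be their set. Condition also on the coins and on the vectors $Uu_1^I,\dots,Uu_K^I$.

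The function $\tilde F=W[H_I\circ U^\top]$ depends on $U$ only through these $K$ vectors. Run $A$ with $\tilde F$ in place of $F_S$. Its queries $w_1,\dots,w_T$ and its output $w_{T+1}$ are then fixed by the conditioning. Meanwhile, $U(V_I^\perp)$ remains a uniformly random subspace of dimension $m-K$ in $(UV_I)^\perp$, which has dimension $n=d-K$. The number $r_I(U^\top\pi(w_j))$ is the length of the projection of $\pi(w_j)$ onto this random subspace.

Let $\xi$ be a standard Gaussian vector in $\R^n$, let $\theta=\xi/\|\xi\|$, and let $\Pi$ be a fixed orthogonal projection of rank $m-K$. The variables $\|\xi\|$ and $\theta$ are independent, and $\E\|\xi\|^2=n$. Jensen's inequality gives
\[
\E e^{n\|\Pi\theta\|^2/4}\le\E e^{\|\Pi\xi\|^2/4}=2^{(m-K)/2}\le e^m .
\]
Since $\|\pi(w_j)\|\le R$, rotation invariance, Markov's inequality and \eqref{eq:d2} give
\[
\Pr\big[r_I(U^\top\pi(w_j))\ge\tau\big]\le\exp\Big(m-\frac{n\tau^2}{4R^2}\Big)\le\frac1{16(T+1)} .
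\]
With probability at least $15/16$, we thus have $r_I(U^\top\pi(w_j))<\tau$ for all $j\le T+1$. On this event, Lemma~\ref{lem:avg} shows that $F_S$ and $\tilde F$ coincide in a neighborhood of every $w_j$. By induction on $j$, the run on $F_S$ has the same queries, replies and output as the run on $\tilde F$.

The claimed event therefore has probability at least $1-\frac1{128}-\frac1{16}>\frac9{10}$ over $U$, $S$ and the coins. Some fixed $U$ attains at least this probability.
\end{proof}

\section{Generalization Analysis of Full-Batch Algorithms}\label{app:b}

Both proofs use a rescaled loss $\alpha f_U(w/\kappa;z)$, where $\alpha,\kappa>0$ do not depend on $U$. A full-batch algorithm for the rescaled loss induces one for $f_U$, by rescaling its queries, replies and output. We apply Lemma~\ref{lem:hide} to the induced algorithm and work on the event that it provides.

Until the last step of each proof, $F=W[\bar g\circ U^\top]$ denotes the unscaled population risk and $\hat w$ the unscaled output. Put $y=U^\top\pi(\hat w)$. The vector $e_{K+1}$ and the vectors $b_z$ with $z\notin I$ are orthogonal to $V_I$. Hence
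\begin{equation}\label{eq:small}
|\langle y,e_{K+1}\rangle|<\tau<\tfrac12,\qquad|\langle y,b_z\rangle|<\tau\quad(z\notin I).
\end{equation}
By Lemmas~\ref{lem:reg} and~\ref{lem:wrap}, each rescaled loss has Lipschitz constant at most $5C_1\sqrt K\alpha/\kappa$ and smoothness constant at most $3C_1\alpha/\kappa^2$.

\begin{retheorem}[Restatement of Theorem~\ref{th:1}]
If $G\ge\sqrt{L\Delta}$ and \eqref{eq:d} holds, then every full-batch algorithm with $T$ queries has $\|\nabla F(A(S))\|\ge c\sqrt{L\Delta/\log N}$, with probability at least $9/10$, on some problem satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}.
\end{retheorem}

\begin{proof}
Let $h=h_{\rm nc}$. With the convention $t_0=1$, differentiating \eqref{eq:hnc} gives
\[
-\partial_kh(t)=\Psi(-t_{k-1})\Phi'(-t_k)+\Psi(t_{k-1})\Phi'(t_k)+\Psi'(-t_k)\Phi(-t_{k+1})+\Psi'(t_k)\Phi(t_{k+1}),
\]
where the last two terms are absent for $k=2K$. All terms are nonnegative. So $\partial_kh\le0$ everywhere, and $\partial_kh(t)\le-1$ whenever $|t_{k-1}|\ge1$ and $|t_k|\le1$.

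Write $t^z=A_zy$. Only its first coordinate depends on $z$. We choose an index $k$ as follows.
\begin{itemize}
\item Suppose that $|t_1^z|\ge1$ for at least half of all $z\in[M]$. Let $k$ be the smallest index at least $2$ with $|\langle y,e_k\rangle|\le1$, which exists by \eqref{eq:small}. Then $\partial_kh(t^z)\le-1$ for all those $z$.
\item Otherwise $|t_1^z|<1$ for more than half of all $z$, and $\partial_1h(t^z)\le-1$ for those $z$. Take $k=1$. Since $N\le M/2$, one of those $z$ lies outside $I$, and \eqref{eq:small} gives $|\langle y,e_1\rangle|\le2$.
\end{itemize}
In both cases $|\langle y,e_k\rangle|\le2$, and Lemma~\ref{lem:avg} gives
\[
\langle\nabla\bar g(y),e_k\rangle=\frac1M\sum_z\partial_kh(t^z)\le-\frac12 .
\]
By \eqref{eq:gradW}, $\langle\nabla F(\hat w),Ue_k\rangle\le-\frac12+8G_1/R\le-\frac14$. Hence $\|\nabla F(\hat w)\|\ge1/4$.

From \eqref{eq:hnc} we have $h\ge-8K$, and so $\bar g\ge-8K$. Lemma~\ref{lem:wrap} gives $F\ge\Lambda-8K$, while $F(0)=\Lambda$. The initial gap is thus at most $8K$.

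Choose $\alpha=\Delta/(8K)$ and $\kappa=2C_1\sqrt{\alpha/L}$. After rescaling, the gap is at most $\Delta$, the smoothness constant is at most $3L/(4C_1)\le L$, and the Lipschitz constant is at most $\frac52\sqrt{L\Delta/8}\le G$. The population gradient at the output has norm at least
\[
\frac{\alpha}{4\kappa}=\frac1{8C_1}\sqrt{\frac{L\Delta}{8K}} .
\]
Since $K\le2\log_2N$, the theorem follows.
\end{proof}

\begin{retheorem}[Restatement of Theorem~\ref{th:2}]
If $G\ge LD$ and \eqref{eq:d} holds, then every full-batch algorithm with $T$ queries has $F(A(S))-\min F\ge cLD^2/\log^2N$, with probability at least $9/10$, on some problem satisfying Assumptions~\ref{ass:1} and~\ref{ass:3}.
\end{retheorem}

\begin{proof}
Let $h=h_{\rm cv}$. Then $\bar g$ is convex by Lemma~\ref{lem:avg}, and $F$ is convex by Lemma~\ref{lem:wrap}.

The function $\varphi(x)-x$ attains its minimum $-\gamma$ at some $x^*\in[1,2]$, and $\gamma\ge1$ because $\varphi(1)=0$. In terms of the increments $x_k=t_k-t_{k+1}$, formula \eqref{eq:hcv} reads $h(t)=\sum_{k=1}^{2K}(\varphi(x_k)-x_k)$. Its minimum is $h^*=-2K\gamma$. It is attained at $t_k^*=(2K+1-k)x^*$, and $\|t^*\|^2\le32K^3$. Since $\varphi\ge0$ and the last $K$ increments sum to $t_{K+1}$,
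\[
h(t)\ge-K\gamma-|t_{K+1}|\ge h^*+K/2\qquad\text{whenever }|t_{K+1}|\le1/2 .
\]
By \eqref{eq:small}, this applies to $A_zy$ for every $z$. Lemmas~\ref{lem:avg} and~\ref{lem:wrap} give
\begin{equation}\label{eq:out}
F(\hat w)\ge\bar g(y)+\Lambda\ge h^*+\Lambda+K/2 .
\end{equation}

We next construct a comparison point. Let $y^*=\sum_kt_k^*e_k$, so that $A_zy^*=t^*$ for all $z$ and $\bar g(y^*)=h^*$. Put $\nu=\|t^*\|^2/R^2\le1/4$ and $w^\circ=Uy^*/\sqrt{1-\nu}$. Then $\pi(w^\circ)=Uy^*$ and $s(w^\circ)=(1-\nu)^{-1/2}\le1+\nu$. Also $0<h^*+\Lambda\le\Lambda$, because $|\bar g(y^*)|\le G_1R$. Therefore
\[
F(w^\circ)=s(w^\circ)(h^*+\Lambda)\le h^*+\Lambda+\nu\Lambda\le h^*+\Lambda+\frac{64G_1K^3}R=h^*+\Lambda+\frac K4 .
\]
Together with \eqref{eq:out}, this shows that the excess risk is at least $K/4$.

If $\|w\|>\|w^\circ\|$, then $F(w)\ge s(w)(h^*+\Lambda)>F(w^\circ)$. So $F$ has a minimizer of norm at most $\|w^\circ\|\le2\|t^*\|\le12K^{3/2}$.

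Choose $\kappa=D/(12K^{3/2})$ and $\alpha=L\kappa^2/(3C_1)$. After rescaling, there is a minimizer of norm at most $D$, the smoothness constant is at most $L$, and the Lipschitz constant is at most $5LD/(36K)\le G$. The excess risk is at least
\[
\frac{\alpha K}4=\frac{LD^2}{1728\,C_1K^2}.
\]
Since $K\le2\log_2N$, the theorem follows.
\end{proof}

\section{Convergence Analysis of Early-Stopped Descent}\label{app:c}

\begin{retheorem}[Restatement of Theorem~\ref{th:3}]
Algorithm~\ref{alg:1} satisfies $\E\|\nabla F(w_j)\|\le\sqrt{2L\Delta/T}+2GN^{-1/4}$ in case (a), and $\E F(w_T)-\min F\le2LD^2/(T+1)^2+2G^2N^{-1/4}/L$ in case (b).
\end{retheorem}

\begin{proof}
Let $\bar w_t$ and $\bar x_t$ be the iterates obtained by using $F$ in place of $F_S$. They are deterministic, so $\E\|\nabla F_S(\bar x_t)-\nabla F(\bar x_t)\|\le G/\sqrt N$. As in \citet{hardt}, a gradient step of length $1/L$ on $F_S$ expands distances by a factor of at most $2$. Hence
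\[
\E\|w_t-\bar w_t\|\le2\,\E\|x_t-\bar x_t\|+\frac G{L\sqrt N}.
\]
Put $\varepsilon_t=\max_{i\le t}\E\|w_i-\bar w_i\|$. The momentum coefficients lie in $[0,1]$, so $\E\|x_t-\bar x_t\|\le3\varepsilon_{t-1}$. Thus $\varepsilon_0=0$ and $\varepsilon_t\le6\varepsilon_{t-1}+G/(L\sqrt N)$. Since $6^T\le6N^{1/4}$,
\begin{equation}\label{eq:track}
\varepsilon_T\le\frac{6^T}5\cdot\frac G{L\sqrt N}\le\frac{2G}{LN^{1/4}} .
\end{equation}

In case (a), smoothness gives $F(\bar w_{t+1})\le F(\bar w_t)-\|\nabla F(\bar w_t)\|^2/(2L)$. Summing over $t<T$ gives $\E\|\nabla F(\bar w_j)\|\le\sqrt{2L\Delta/T}$. Replacing $\bar w_j$ by $w_j$ costs at most $L\varepsilon_T$.

In case (b), the points $\bar w_t$ are the iterates of the accelerated gradient method on the $L$-smooth convex function $F$. They satisfy $F(\bar w_T)-\min F\le2LD^2/(T+1)^2$ \citep[Theorem 4.4]{beck}. Replacing $\bar w_T$ by $w_T$ costs at most $G\varepsilon_T$.

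Both claims now follow from \eqref{eq:track}.
\end{proof}

\end{document}
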